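# How long does the conveyor belt remember? Worst-case forgetting for Fleming–Viot-driven dependent Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive distribution of a Fleming–Viot-driven dependent Dirichlet process is a mixture of Pólya urns, whose latent composition can be pictured as a conveyor belt carrying copies of past observations. If no data arrive, the belt empties at rate $\theta/2$, where $\theta$ is the total mass. New data, however, reinforce old dishes. We ask whether they can keep the remote past alive. We show that the only lasting effect of old data is to tell which recent values had been seen before. Everything else is forgotten exponentially fast in total variation, with a bound that holds for every data set and is free of the sample sizes, the collection times and the number of distinct values. For $\theta\le4$ the worst-case exponent is exactly $\theta/2$, so no data set can slow down forgetting. For large $\theta$ this is false, and the exponent lies asymptotically between $\theta/5$ and $\theta/4$.

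## 1 Introduction and summary of results

Under the Dirichlet process (Ferguson, 1973), all observations have the same say in a prediction. Temporally dependent Dirichlet processes (MacEachern, 1999) are meant to discount the older ones. How much they do so a posteriori is rarely known, because their predictive distributions are rarely available.

The Fleming–Viot dependent Dirichlet process (FV-DDP) is an exception. Building on Papaspiliopoulos, Ruggiero and Spanò (2016), Ascolani, Lijoi and Ruggiero (2021) described its predictions through a Chinese restaurant with a conveyor belt, from which old dishes are gradually removed. Their Proposition 4 shows that the past is forgotten across a long interval *without data*. In practice data keep arriving. Each observation favours the belts that carry many copies of its dish, and so partly undoes the removal. Here we ask how slow forgetting can be made by the worst possible data.

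This is a question of filter stability, but the standard tools do not answer it. Bounds valid for all observation sequences classically need two-sided estimates on the transition density (Atar and Zeitouni, 1997; Del Moral and Guionnet, 2001). These fail here, since transitions from states with different atoms are not equivalent. Weaker mixing assumptions come with conditions on the data (Douc et al., 2009). The infinite-dimensional theory of Tong and van Handel (2014) gives no rate and assumes nondegenerate observations. Closest in spirit are Stannat (2005) and Whiteley (2021), who obtain pathwise rates from log-concavity for signals with additive noise. Wright–Fisher diffusions are not among the diffusions that preserve log-concavity (Kolesnikov, 2001). For finitely many types, Malgieri et al. (2026) show that non-adjacent samples become irrelevant as the sample sizes diverge at fixed collection times.

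In Section 2 we recall the model. In Section 3 we bound the worst-case influence of old data, find its exact exponent for $\theta\le4$, and show that for large $\theta$ suitable data cut the prior rate to about one half. Section 4 illustrates the results with two examples. Proofs are collected in the Appendix.

## 2 The model and its conveyor belt

Let $\theta>0$, let $P_0$ be a nonatomic probability measure on a Polish space, and write $\Pi_\gamma$ for the law of a Dirichlet process with parameter $\gamma$. Let $D_t$ be the death process that starts at infinity and leaves $n$ at rate $n(n+\theta-1)/2$. Its probabilities $d_n(t)=\mathbb P(D_t=n)$ satisfy (Tavaré, 1984)

$$1-d_0(t)\le(1+\theta)e^{-\theta t/2}.\tag{2.1}$$

The FV-DDP is the stationary Markov process $(X_t)$ with marginals $\Pi_{\theta P_0}$ and the following transition (Ethier and Griffiths, 1993). Draw $D_t$ values from $X_s$, and then draw $X_{s+t}$ from $\Pi_{\theta P_0}$ updated with those values. Observations collected at time $t$ are conditionally iid from $X_t$.

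A data set $\mathbf Y$ is a finite collection of time-stamped values. Its distinct values $y_1^*,\dots,y_K^*$ are the *dishes*. If all times are at most $T$, then

$$\mathcal L(X_T\mid\mathbf Y)=\sum_{m\in\mathbb Z_+^K}w_m\,\Pi_{\theta P_0+\sum_im_i\delta_{y_i^*}},\tag{2.2}$$

where $m$ is the content of the belt. The weights follow from two rules (Papaspiliopoulos et al., 2016; Ascolani et al., 2021, 2023).

- Between observations, $m$ jumps to $m-e_i$ at rate $m_i(\theta+|m|-1)/2$.
- When $y_i^*$ is observed, the weight of $m$ moves to $m+e_i$. It is multiplied by $m_i/(\theta+|m|)$ if the dish was seen before, and by $\theta/(\theta+|m|)$ if it is new. The weights are then normalised.

We always use this version of the conditional law, which is defined for every data set.

## 3 Forgetting with FV-DDPs

### 3.1 Worst-case memory

We call data collected at times $t\le0$ *old*, and data collected in $(0,T]$ *recent*.

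**Definition 1.** Two data sets $\mathbf Y,\mathbf Y'$ are *$T$-compatible* if they have the same recent data, and each recent dish occurs in the old data of both or of neither. The *worst-case memory* is

$$\mathcal E_\theta(T)=\sup\big\|\mathcal L(X_T\mid\mathbf Y)-\mathcal L(X_T\mid\mathbf Y')\big\|_{\rm TV},$$

where the supremum is over all $T$-compatible pairs.

The old data may thus differ in size, timing, multiplicities and in all dishes that do not recur. The condition on recurring dishes cannot be dropped (see Section 4). Shortening the window preserves compatibility, so $\mathcal E_\theta$ is nonincreasing. It also bounds the distance between the predictive laws of any sample drawn at or after time $T$.

**Proposition 1.** *For every $\theta>0$ there is $C_\theta<\infty$ such that, for all $T>0$,*

$$\mathcal E_\theta(T)\le C_\theta(1+T)e^{-\kappa_\theta T},\qquad \kappa_\theta=\max\Big\{\min\Big(\frac\theta2,2\Big),\ \frac{\theta-2}5\Big\}.$$

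In particular $\kappa_\theta\ge\theta/6$. The bound holds whether or not the data come from the model, and however dense they are.

The proof has three steps. First, the belt has a stable generating polynomial. This extends a one-type result of Liggett and Vandenberg-Rodes (2011) to many types and to conditioning on data, and it provides log-concavity. Second, we deduce dimension-free Poincaré inequalities for a finite-dimensional summary of the signal given all the data. These are posterior counterparts of the inequality for Dirichlet laws in Stannat (2000). Third, we apply them along the geometric interpolation between two posteriors. A weighted inequality brings their distance down to a constant in unit time, and the unweighted one gives the exponential decay.

### 3.2 Can data slow down forgetting?

**Proposition 2.** *For all $\theta$ and $T$ we have $\mathcal E_\theta(T)\ge e^{-\theta T/2}$. Moreover, for every $\varepsilon>0$ and all sufficiently large $\theta$, there is $c>0$ such that*

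$$\mathcal E_\theta(T)\ge c\,e^{-(1/4+\varepsilon)\theta T}\qquad\text{for all }T>0.$$

Let $\kappa^*(\theta)=\liminf_{T\to\infty}-T^{-1}\log\mathcal E_\theta(T)$. The two propositions give

$$\kappa^*(\theta)=\frac\theta2\quad(0<\theta\le4),\qquad \frac15\le\liminf_{\theta\to\infty}\frac{\kappa^*(\theta)}\theta\le\limsup_{\theta\to\infty}\frac{\kappa^*(\theta)}\theta\le\frac14 .$$

The rate $\theta/2$ is that of the prior correlation $e^{-\theta s/2}/(\theta+1)$ found by Ascolani et al. (2021). It remains a valid guarantee after conditioning on arbitrary data when $\theta\le4$, but not when $\theta$ is large.

## 4 Illustration

### 4.1 What is never forgotten

Let $\mathbf Y$ consist of the value $y$ at times $0$ and $T$, and let $\mathbf Y'$ consist of $y$ at time $T$ only. The repetition proves that the first copy stayed on the belt. The two laws (2.2) are therefore $\Pi_{\theta P_0+2\delta_y}$ and $\Pi_{\theta P_0+\delta_y}$, however large $T$ is. By Proposition 1 this is the only obstruction. All old data may be replaced by one copy of each old dish that recurs, at an exponentially small cost.

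### 4.2 Data that prolong the memory

The second bound in Proposition 2 uses a single dish, ordered by $n$ customers at regular intervals of length $2\tau/\theta$, with $\theta\gg n\gg1$. Heuristically, the mass of this dish evolves like the squared norm of an Ornstein–Uhlenbeck process that reverts at rate $\theta/4$. Near the origin only the squared norm matters, and it relaxes at rate $\theta/2$. The data hold the process far from the origin, where the slower rate becomes visible.

## 5 Discussion

We have shown that the FV-DDP discounts the past at a guaranteed rate, and that for large $\theta$ this rate cannot be read off the prior. We have not determined $\kappa^*(\theta)$ for $\theta>4$, nor the point at which it departs from $\theta/2$. We conjecture that $\kappa^*(\theta)/\theta\to1/4$. Baseline measures with atoms, under which a dish can return without having stayed on the belt, are not covered here.

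## Appendix

### Additional results

Up to the end of the proof of Proposition 1, $c$ and $C$ denote positive constants depending only on $\theta$. We write $(a)_n$ for the rising factorial, use multi-index notation, and write $\preceq$ for the order of symmetric matrices.

All polynomials called stable or strongly log-concave have nonnegative coefficients. A polynomial is *stable* if it is zero or does not vanish when all variables lie in the open upper half-plane. It is *strongly log-concave* if it and all its partial derivatives are zero or log-concave on the positive orthant. We use two groups of known facts.

**(S)** Stability is preserved by products, differentiation, nonnegative translations, positive dilations, identification of variables, limits of bounded degree, homogenisation and dehomogenisation (Borcea, Brändén and Liggett, 2009, in particular Theorem 4.5).

**(L)** Homogeneous stable polynomials are Lorentzian, and so are the volume polynomials $\mathrm{vol}(\sum_i x_iK_i)$ of convex bodies. Lorentzian polynomials are strongly log-concave, and are closed under products and differentiation. If a homogeneous linear operator in $x$ maps $\prod_i(x_i+y_i)^N$ to a Lorentzian polynomial in $(x,y)$, then it preserves the Lorentzian property in degrees at most $N$ (Brändén and Huh, 2020, Section 2 and Theorems 3.2, 4.1).

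The first lemma uses the discrete Bochner method of Boudou et al. (2006). See Chen and Wang (2026) for related inequalities.

**Lemma 1.** *Let $\sum_m a_mz^m/m!$ be nonzero and strongly log-concave. Let $\delta_i$ be strictly increasing on $\mathbb Z_+$ with $\delta_i(0)=0$, and put $\delta_i'(k)=\delta_i(k)-\delta_i(k-1)$. For $x>0$, let $M$ have law proportional to $a_mx^m/\prod_i\{\delta_i(1)\cdots\delta_i(m_i)\}$. Then*

$$\mathrm{Cov}(M)\preceq\mathrm{diag}\ \mathbb E[\delta_i(M_i)/\delta_i'(M_i)],$$

*where the ratio is zero at $M_i=0$.*

*Proof.* Translating the polynomial slightly and passing to the limit, we may assume that the support of $a$ is closed downwards. Absorb $x^m$ into $a_m$, and set $r_i(m)=a_{m+e_i}/a_m$ and $r_{ij}(m)=a_{m+e_i+e_j}/a_m$. Log-concavity of the derivatives at the origin gives $(r_{ij})\preceq(r_ir_j)$.

For a function $F$, extended by zero off the support, let $\phi_i(m)=F(m+e_i)-F(m)$ and

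$$U=\sum_ir_i(m)\phi_i(m),\qquad V=\sum_i\delta_i(m_i)\phi_i(m-e_i).$$

Then $\mathcal AF=U-V$ defines an irreducible reversible generator, because $\mathbb E[\delta_i(M_i)H(M)]=\mathbb E[r_i(M)H(M+e_i)]$ for every $H$. This identity and the matrix inequality give

$$\begin{aligned}
\mathbb EU^2&\ge\mathbb E\textstyle\sum_{ij} r_{ij}\phi_i(M)\phi_j(M),\\
\mathbb EUV&=\mathbb E\textstyle\sum_{ij} r_{ij}\phi_i(M+e_j)\phi_j(M),\\
\mathbb EV^2&=\mathbb E\textstyle\sum_{ij} r_{ij}\phi_i(M+e_j)\phi_j(M+e_i)+\mathbb E\sum_i\delta_i\delta_i'\,\phi_i(M-e_i)^2 .
\end{aligned}$$

In $\mathbb E(U-V)^2$, the terms with $r_{ij}$ combine into $\mathbb E\sum_{ij} r_{ij}\{\phi_i(M+e_j)-\phi_i(M)\}^2\ge0$. Hence $\mathbb E(\mathcal AF)^2\ge\mathbb E\sum_i\delta_i\delta_i'\phi_i(M-e_i)^2$. Now solve $-\mathcal AF=v\cdot(m-\mathbb EM)$. Then

$$\mathrm{Var}(v\cdot M)=\mathbb E\sum_iv_i\delta_i\phi_i(M-e_i)\le\Big(\sum_iv_i^2\,\mathbb E[\delta_i/\delta_i']\Big)^{1/2}\mathrm{Var}(v\cdot M)^{1/2}.\qquad\square$$

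For a positive function $F$, put $\mu_i(F)=x_i\partial_i\log F$ and $\Sigma_{ij}(F)=x_i\partial_i\mu_j(F)$. Thus $x_ix_j\partial_{ij}\log F$ is the matrix $\Sigma-\mathrm{diag}\,\mu$. If $F$ is a polynomial with nonnegative coefficients, $\mu$ and $\Sigma$ are the mean and covariance of the exponent of a monomial chosen proportionally to its value.

For a positive vector $\alpha$, define the linear map $\mathcal B_\alpha z^m=x^m/(\alpha)_m$. Let $F$ be the image under $\mathcal B_\alpha$ of a nonzero stable polynomial. Lemma 1 applies with $\delta_i(k)=k(k+\alpha_i-1)$, and for $k\ge1$

$$\frac{\delta_i(k)}{\delta_i'(k)}=\frac k2+\frac{k\alpha_i/2}{2k+\alpha_i-2}\le\frac k2+\frac{\max(2,\alpha_i)}4 .$$

Therefore

$$\Sigma(F)\preceq\mathrm{diag}\big(\tfrac12\mu_i(F)+\tfrac14\max(2,\alpha_i)\big),\tag{A.1}$$

$$\Sigma(F)\preceq\mathrm{diag}\big(\tfrac35\mu_i(F)+\tfrac14\alpha_i-\tfrac1{10}\big)\quad\text{if all }\alpha_i\ge2.\tag{A.2}$$

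**Generating polynomials.** Fix $T>1$ and a $T$-compatible pair. Primes will refer to $\mathbf Y'$. The weights in (2.2) are continuous in the collection times. We may therefore assume that the recent observations occur at distinct non-integer times smaller than $T$.

A dish is *active* at time $t$ if it is observed both before and after $t$. It is *retired* if it is observed only before $t$. For $t>0$, the set $A=A_t$ of active dishes is the same for both data sets. Put $\Theta=\theta+2|A|$.

Form $\sum_m w_m\Gamma(\theta+|m|)z^m$ from the weights at time $t$. By Section 2, up to constants, a new dish acts on it as multiplication by $z_i$, and a repeated dish as $z_i^2\partial_i$. Between observations it evolves under $\frac12\sum_i\partial_i-\frac12\mathcal N(\mathcal N+\theta-1)$, where $\mathcal N=\sum_iz_i\partial_i$.

Now differentiate once in each active variable, and set all retired variables equal to one variable $z_r$. Up to constants, the result $\mathsf P_t$ starts from $1$ and obeys the following rules.

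- (a) Between observations, $\partial_t\mathsf P=\frac12\sum_i\partial_i\mathsf P-\frac12\mathcal N(\mathcal N+\Theta-1)\mathsf P$.
- (b) If dish $i$ is observed and is active before and after, $\mathsf P\mapsto z_i(2+z_i\partial_i)\mathsf P$.
- (c) At the first observation of a dish that will recur, $\mathsf P$ is unchanged and the dish joins $A$.
- (d) At the last observation of an active dish $i$, $\mathsf P\mapsto z_r^2\,\mathsf P|_{z_i=z_r}$ and the dish leaves $A$.
- (e) At a dish that is observed only once, $\mathsf P\mapsto z_r\mathsf P$.

We take these rules as the definition of $\mathsf P_t$. Define $\mathsf Q_t$ by running them backwards from $\mathsf Q_T=1$, with (c) and (d) interchanged and a variable $z_u$ in place of $z_r$. For $t>0$, $\mathsf Q_t$ is common to both data sets. Away from observation times, all these polynomials have a positive constant term.

Let $\mathbb S$ be the simplex with coordinates indexed by $A\cup\{r,u\}$. Write $[a]$ for the Dirichlet law with parameter $a$, divided by $\Gamma(|a|)$. For $a>0$ its density is $\prod_ix_i^{a_i-1}/\Gamma(a_i)$, so $(\mathcal B_\alpha z^m)[\alpha]=[\alpha+m]$. The Wright–Fisher generator

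$$L=\tfrac12\sum_{ij}x_i(\delta_{ij}-x_j)\partial_{ij}+\tfrac12\sum_i(\alpha_i-|\alpha|x_i)\partial_i$$

is symmetric with respect to $[\alpha]$. If $|\alpha|=\Theta$, a computation on monomials shows that $\mathcal B_\alpha$ turns (a) into $\partial_tf=Lf$.

**Lemma 2.** *The polynomials $\mathsf P_t$ and $\mathsf Q_t$ are stable, and so are their images under any $\mathcal B_\alpha$. Moreover, $\langle\mathsf P_t,\mathsf Q_t\rangle$ does not depend on $t$, whatever polynomial the rules are started from, where*

$$\langle z^m,z^n\rangle=\frac1{\Gamma(\Theta+|m|+|n|)}\prod_{i\in A}\frac{(2+m_i)_{n_i}}{(2)_{n_i}} .$$

*Proof.* For $b>0$, the operator $b+z_i\partial_i$ preserves stability. Indeed, in the upper half-plane $b/z_i$ has negative imaginary part, and $\partial_i\mathsf P/\mathsf P$ has nonpositive imaginary part. Together with (S), this covers (b)–(e).

It follows that multiplying the coefficient of $z_i^k$ by either of

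$$e^{-hk^2/2}=\lim_{n}\{(1+k/n)e^{-k/n}\}^{\lfloor hn^2\rfloor},\qquad \frac1{(b)_k}=\lim_n n^{-k}\prod_{j=0}^n\Big(1+\frac k{b+j}\Big)$$

preserves stability. The second multiplier covers $\mathcal B_\alpha$. After homogenisation, $\exp\{-h\mathcal N(\mathcal N+\Theta-1)/2\}$ is the first multiplier applied to the homogenising variable, up to a dilation and a constant. Since $\exp(\frac h2\sum_i\partial_i)$ is a translation, the Lie product formula covers (a).

The pairing equals $\int\mathcal B_\alpha\mathsf P\,\mathcal B_\alpha\mathsf Q\,d[\alpha]$ for $\alpha=(2,\dots,2,\theta/2,\theta/2)$. It is invariant under (a) by symmetry of $L$, and under (b) because $\mathcal B_\alpha$ turns (b) into multiplication by $x_i$. Invariance under (c)–(e) is immediate on monomials. $\square$

**A finite-dimensional summary.** For small $\theta$ we treat a few dishes differently, so that the densities below have only one singular factor when $A\neq\emptyset$. If $\theta\ge2$, put $J_t=\emptyset$. If $\theta<2$, choose a minimal family of dishes whose activity intervals cover $\{t>0:A_t\ne\emptyset\}$, and let $J=J_t$ be its members active at $t$. By minimality, $1\le|J|\le2$ whenever $A\neq\emptyset$. With $\beta=\theta/2$, set

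$$\alpha_i=2\ \ (i\in A\setminus J),\qquad\alpha_j=1\ \ (j\in J),\qquad\alpha_r=\beta,\qquad\alpha_u=\beta+|J| .$$

Then $|\alpha|=\Theta$. Put $f_t=\mathcal B_\alpha\mathsf P_t$. The measure $f_t[\alpha]$ is a combination of measures $[a]$ with $a=\alpha+m$ and $m_u=0$.

We claim that each rule acts on this measure through a nonnegative kernel that does not depend on $\mathsf P$. There are three elementary operations. Multiplication by $x_i$ maps $[a]$ to $a_i[a+e_i]$. Merging two coordinates adds their parameters. Finally, moving an independent $\mathrm{Beta}(b,a_u-b)$ fraction of $x_u$ to a coordinate $i$ *transfers* the amount $b$ from $a_u$ to $a_i$; this is possible because $a_u$ does not depend on $m$. The rules are then implemented as follows.

- (a) Use the Wright–Fisher transition kernel.
- (b) Multiply by $x_i$. If $i\in J$, add the kernel that multiplies by $x_u/\alpha_u$ and transfers $1$ to $i$.
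- (c) Multiply by $x_u^2/(\alpha_u)_2$ and transfer $\alpha_i$ to a new coordinate $i$.
- (d) Transfer $2-\alpha_i$ to $i$, and merge $i$ into $r$.
- (e) Multiply by $x_u/\alpha_u$ and transfer $1$ to $r$.

These kernels map polynomials to polynomials. Let $k_{s,t}$ be their composition and let $g_t=k_{t,T}1$. Define probability measures

$$\nu_t\propto f_tg_t[\alpha],\qquad\nu_t'\propto f_t'g_t[\alpha].$$

Their normalising constants do not depend on $t$. Both evolve under the same Markov kernels $k_{s,t}(x,dy)g_t(y)/g_s(x)$.

**Lemma 3.** *If $J=\emptyset$, then $g_t=\mathcal B_\alpha\mathsf Q_t$. If $J\ne\emptyset$, the density of $g_t[\alpha]$ is $x_r^{\beta-1}\prod_{i\in A\setminus J}x_i$ times a log-concave function.*

*Proof.* By Lemma 2, $\int g_t\,d[\alpha+m]=\langle z^m,\mathsf Q_t\rangle$ whenever $m_u=0$. These moments determine $g_t$ on $\mathbb S$, which gives the first claim.

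For the second, let $q=\mathcal B_{(2,\dots,2,1)}\mathsf Q_t$, where the parameter $1$ belongs to $u$. Define

$$I^b\frac{x_u^k}{k!}=\frac{x_u^{k+b}}{\Gamma(k+b+1)},\qquad \mathcal I_jq=\sum_{l\ge0}I^{l+1}\partial_j^lq=\int_0^{x_u}q(x_j+v,x_u-v)\,dv,$$

with the other variables held fixed. Using $(2+m)_n=\sum_{k\le n}(n!/k!)(1+m)_k$, one checks that the density with the required moments is

$$\frac{x_r^{\beta-1}}{\Gamma(\beta)}\prod_{i\in A\setminus J}x_i\ \cdot\ I^\beta p,\qquad p=\partial_u\prod_{j\in J}\mathcal I_j\,q .$$

Each $\mathcal I_j$ preserves the Lorentzian property. By (L), it suffices that

$$\int_0^{x_u}(x_j+y_j+v)^N(y_u+x_u-v)^N\,dv$$

be a volume polynomial. It is the volume of $x_uK_0+(x_j+y_j)K_1+y_uK_2$ in $\mathbb R\times\mathbb R^N\times\mathbb R^N$. Here $K_1,K_2$ are the unit cubes of the last two factors, and $K_0=\bigcup_{0\le v\le1}\{v\}\times[0,v]^N\times[0,1-v]^N$. Homogenising the stable polynomial $q$, we conclude that $p$ is strongly log-concave.

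Apply Lemma 1 to $p$, with $\delta_u(k)=k+\beta$ for $k\ge1$ and $\delta_i(k)=k$ for $i\neq u$. Since $\delta_u(k)/\delta_u'(k)\le k+\beta$, we get $\Sigma(I^\beta p)\preceq\mathrm{diag}\,\mu(I^\beta p)$. This says that $I^\beta p$ is log-concave. $\square$

**Functional inequalities.** We first treat one dimension.

**Lemma 4.** *Let $0<a\le2$ and $\sigma(s)=s(1-s)$. Let $\rho=\sigma^{a-1}e^{-W}$ be a probability density on a subinterval of $(0,1)$, with $W$ smooth and convex. For smooth bounded $R$,*

$$\mathrm{Var}_\rho R\le\frac1{2a}\mathbb E_\rho[\sigma R'^2],\qquad \mathrm{Var}_\rho R\le C_a\,\mathbb E_\rho\Big[\frac{R'^2}{W''+\sigma^{-2}}\Big].$$

*Proof.* By exhaustion, we may take the interval compact and $W$ smooth up to its ends. Let $\psi$ be the primitive of $(R-\mathbb E_\rho R)\rho$ that vanishes at both ends. Then $\mathrm{Var}_\rho R=\int\psi'^2/\rho=-\int R'\psi$.

For any smooth $\zeta$, expanding $\int(\psi'-\zeta\psi)^2/\rho\ge0$ gives $\int\psi'^2/\rho\ge\int H\psi^2/\rho$, where $H=-\zeta'-\zeta^2+\zeta\rho'/\rho$. If $H>0$, the Cauchy–Schwarz inequality yields $\mathrm{Var}_\rho R\le\mathbb E_\rho[R'^2/H]$.

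Take $\zeta=b\sigma'/\sigma-kW'$ with $k=b/(2b+1-a)$. The terms in $W'\sigma'/\sigma$ cancel, and

$$H=\frac{2b}\sigma+b(a-b)\frac{1-4\sigma}{\sigma^2}+kW''+k(1-k)W'^2 .$$

The choice $b=a$ gives the first inequality and $b=2a/3$ gives the second. In both cases $0<k<1$. $\square$

Fix $t\in(0,T)$ that is not an observation time. For $\omega\in[0,1]$, let

$$\nu^\omega\propto f^{1-\omega}f'^{\,\omega}g[\alpha],\qquad\mu_i=(1-\omega)\mu_i(f)+\omega\mu_i(f'),\qquad \mathsf D(R)=\min_b\sum_ix_i(\partial_iR-b)^2 .$$

The first part of the next proof uses the needle method of Payne and Weinberger (1960).

**Lemma 5.** *Under $\nu^\omega$, every smooth function $R$ on $\mathbb S$ satisfies*

$$\mathrm{Var}\,R\le\frac1{2\kappa_\theta}\,\mathbb E\,\mathsf D(R),\tag{A.3}$$

$$\mathrm{Var}\,R\le C\,\mathbb E\min_b\sum_i\frac{x_i^2(\partial_iR-b)^2}{1+\mu_i}.\tag{A.4}$$

*Proof. Step 1: chords.* Put $a=\min(\beta,2)$ and $U=-(1-\omega)\log f-\omega\log f'$. The function $U$ is convex by Lemma 2 and (L). By Lemmas 2 and 3, the density $\rho$ of $\nu^\omega$ is $e^{-U}\prod_ix_i^{\gamma_i}$ times a log-concave function. Here $\gamma_i=\alpha_i-1$, except that $\gamma_u=0$ when $J\ne\emptyset$.

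Let $x(s)=x(0)+sv$, $0<s<1$, be a maximal chord through the interior of $\mathbb S$. Then

$$\frac{|v_i|}{x_i}\le\frac1{\min(s,1-s)},\qquad\sum_i\frac{v_i^2}{x_i}\le\sum_i\Big(\frac{x_i(0)}{1-s}+\frac{x_i(1)}s\Big)=\frac1\sigma.\tag{A.5}$$

Writing $\rho=\sigma^{a-1}e^{-W}$ on the chord, we have

$$W''\ge\nabla^2U(v,v)+\sum_i\gamma_i\frac{v_i^2}{x_i^2}+(1-a)\Big(\frac1{s^2}+\frac1{(1-s)^2}\Big).$$

The last two terms have a nonnegative sum, so $W$ is convex. There are three cases.

- If $\theta\ge2$, every $\gamma_i\ge a-1\ge0$. One coordinate is proportional to $s$ and another to $1-s$.
- If $\theta<2$ and $A=\emptyset$, the chord is all of $\mathbb S$ and the two terms cancel.
- If $J\ne\emptyset$, the only negative exponent is $\gamma_r=a-1$, and (A.5) applies.

At most four exponents are smaller than $1$. Hence (A.5) also gives $W''+C\sigma^{-2}\ge\nabla^2U(v,v)+\sum_iv_i^2/x_i^2$. The term $\nabla^2U(v,v)$ is nonnegative, and by (A.1) it is at least $\sum_i(\mu_i/2-C)v_i^2/x_i^2$. A convex combination of these two bounds gives

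$$W''+\sigma^{-2}\ge c\sum_i(1+\mu_i)v_i^2/x_i^2.\tag{A.6}$$

*Step 2: localisation.* We use Corollary 2.4 of Kannan, Lovász and Simonovits (1995). If continuous functions on a convex body in $\mathbb R^n$ satisfy $\int\varphi_1>0$ and $\int\varphi_2=0$, then the same relations hold on some segment of the body with weight $l^{n-1}$, for some nonnegative affine $l$.

Suppose that $\mathrm{Var}\,R>\mathbb E\Psi$ for a continuous $\Psi\ge0$. The same holds after conditioning on a slightly smaller simplex. Centre $R$ there, and take $\varphi_1=(R^2-\Psi)\rho$ and $\varphi_2=R\rho$. We obtain $\mathrm{Var}\,R>\mathbb E\Psi$ on a segment, which cannot be a point. The weight $l^{n-1}$ only increases $W''$.

Since $\sum_iv_i=0$, we have $R'=\sum_iv_i(\partial_iR-b)$ for every $b$. Lemma 4 and the Cauchy–Schwarz inequality, with (A.5) or (A.6), now give a contradiction for the relevant $\Psi$. This proves (A.4), and also (A.3) with $a$ in place of $\kappa_\theta$.

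*Step 3: large $\theta$.* It remains to prove (A.3) with $(\theta-2)/5$ when $\theta\ge4$. Now all $\alpha_i\ge2$, and $F=f^{1-\omega}f'^{\,\omega}g$ is smooth and positive on $\mathbb S$. Put $B_i=\alpha_i+\mu_i(F)$, so that $|B|\ge\theta$. By (A.2),

$$\Sigma(F)\preceq\mathrm{diag}\big(\tfrac35\mu_i(F)+\tfrac12\alpha_i-\tfrac15\big).$$

Extend $R$ to be homogeneous of degree zero. Put $\phi_i=\partial_iR$ and $v_i=x_i\phi_i$. Then $\sum_iv_i=0$ and $\mathsf D(R)=\sum_ix_i\phi_i^2$. For a vector field $w$ on $\mathbb S$, write $\mathrm{div}_\rho w=\rho^{-1}\mathrm{div}(\rho w)$. This has mean zero if $w$ is smooth and each $w_i$ vanishes on $\{x_i=0\}$.

The operator $\mathcal AR=\mathrm{div}_\rho v$ has Dirichlet form $\mathbb E\,\mathsf D(R)$. Two integrations by parts give the flat Bochner identity

$$\mathbb E(\mathcal AR)^2=\mathbb E\Big[\sum_{ij}\partial_iv_j\,\partial_jv_i+\sum_i(B_i-1)\phi_i^2-\phi^\top\Sigma(F)\phi\Big].$$

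The off-diagonal terms of the first sum equal $x_ix_j(\partial_{ij}R)^2\ge0$. For the diagonal terms we use $(\partial_iv_i)^2\ge\frac45\phi_i\partial_iv_i-\frac4{25}\phi_i^2$. Applying $\mathbb E\,\mathrm{div}_\rho w=0$ to $w=\phi_i^2x_i(e_i-x)$ gives

$$2\,\mathbb E[\phi_i\partial_iv_i]=\mathbb E\big[\phi_i^2\{2-B_i+x_i(|B|-2)\}\big].$$

The terms in $\mu_i(F)$ without a factor $x_i$ cancel, and we obtain

$$\mathbb E(\mathcal AR)^2\ge\mathbb E\sum_i\phi_i^2\Big\{\frac{\alpha_i}{10}-\frac4{25}+\frac25x_i(|B|-2)\Big\}\ge\frac25(\theta-2)\,\mathbb E\,\mathsf D(R).$$

Conjugation by $F^{1/2}$ turns $\mathcal A$ into $2L$ plus a bounded potential, and $L$ has a basis of polynomial eigenfunctions. So $\mathcal A$ is essentially self-adjoint on smooth functions. Its kernel consists of the constants, by Step 2. The last display therefore bounds its spectral gap from below by $\frac25(\theta-2)$. $\square$

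**Lemma 6.** *For $1\le t<T$ we have $\|\nu_t-\nu_t'\|_{\rm TV}\le Ce^{-\kappa_\theta t}$.*

*Proof.* Let

$$\psi_t(\omega)=\log\int(d\nu_t)^{1-\omega}(d\nu_t')^\omega,\qquad\ell=\log(f'/f),\qquad\varsigma=\omega(1-\omega).$$

The function $\psi_t$ vanishes at $0$ and $1$, and its second derivative in $\omega$ is $\psi''=\mathrm{Var}_{\nu^\omega}\ell$. At observation times $\psi_t$ can only increase, since both measures pass through the same Markov kernel. Between them, $\partial_tf=Lf$, $\partial_tf'=Lf'$ and $\partial_tg=-Lg$. Using $Le^\varphi=e^\varphi\{L\varphi+\mathsf D(\varphi)/2\}$ and the symmetry of $L$, we find

$$\partial_t\psi=\tfrac12\varsigma\,\mathbb E_{\nu^\omega}\mathsf D(\ell).\tag{A.7}$$

We need an elementary bound. For a vector $p$, let $\bar p=\sum_ix_ip_i$ and $V=\sum_ix_i(p_i-\bar p)^2$. Then

$$\min_b\sum_i\frac{x_i^2(p_i-b)^2}{1+x_i|p_i|}\le V^{1/2}+2V^{2/3}.\tag{A.8}$$

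Indeed, for $b=0$ the sum is at most $V^{1/2}+|\bar p|$. For $b=\bar p$, the indices with $|p_i-\bar p|\le|p_i|$ contribute at most $V^{1/2}$. The other indices have $|\bar p|\le2|p_i-\bar p|$, so they contribute at most $(\sum x_i|p_i-\bar p|)^2\le4V^2/\bar p^2$. Finally, $\min(|\bar p|,4V^2/\bar p^2)\le2V^{2/3}$.

Since $x_i\partial_i\ell=\mu_i(f')-\mu_i(f)$, we have $\varsigma x_i|\partial_i\ell|\le\mu_i$. Put $Z=\varsigma^2\,\mathbb E\,\mathsf D(\ell)$. Applying (A.4) and (A.8) to $\varsigma\ell$ gives $\varsigma^2\psi''\le C(Z^{1/2}+Z^{2/3})$, while (A.3) gives $\varsigma^2\psi''\le CZ$. Together these imply $\varsigma^2\psi''\le CZ^{2/3}$. By (A.7) and (A.3), we thus have both

$$\partial_t\psi\ge c\,\varsigma^2(\psi'')^{3/2},\qquad\partial_t\psi\ge\kappa_\theta\,\varsigma\psi''.$$

Define

$$H_t=-\int_0^1\psi_t\,d\omega=\tfrac12\int_0^1\varsigma\psi_t''\,d\omega,\qquad H_t^*=-\int_0^1\psi_t\,\varsigma^{-1/2}d\omega .$$

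By convexity, $\max(-\psi_t)\le2H_t$, so $2H_t\le H_t^*\le2\pi H_t$. The first differential inequality and Jensen's inequality give

$$-\partial_tH^*\ge c\int_0^1(\varsigma\psi'')^{3/2}d\omega\ge c\,(H^*)^{3/2}.$$

Hence $H_t^*\le C/t^2$, whatever its initial value. The second differential inequality gives $\partial_tH\le-2\kappa_\theta H$, so $H_t\le Ce^{-2\kappa_\theta t}$ for $t\ge1$. We conclude with $\|\nu_t-\nu_t'\|_{\rm TV}^2\le1-e^{2\psi_t(1/2)}\le4H_t$. $\square$

**Retired dishes.** Let $\xi$ be the vector of masses that $X_T$ gives to the dishes of either data set. Let $\xi^s$ be the same vector with zeros at the dishes that have no observation after time $s$.

To recover the law of $\xi^s$, we refine the construction from time $s$ onwards. Put $\eta=\min(\beta,1/T)$ and transfer $\beta-\eta$ from $u$ to $r$, so that $\alpha_r=\theta-\eta$ and $\alpha_u=\eta+|J|$. Each dish that retires after $s$ now keeps its own coordinate, with $\alpha_i=0$. Thus there is no merging in (d), and in (e) the transfer goes to a new coordinate. By continuity, the Wright–Fisher kernel still implements (a) when some parameters vanish.

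The refined kernel from $s$ to $T$ still has total mass $g_s$. Dividing by it gives a Markov kernel common to both data sets. When it is started from $\nu_s$, the final state is a mixture of Dirichlet vectors with the weights in (2.2), and its dish coordinates have the law of $\xi^s$.

**Lemma 7.** *Let $s\le s'$ and start the normalised refined kernel at time $s$ from any interior point. Then $\mathbb P(\xi^s\ne\xi^{s'})\le Ce^{-\theta(T-s')/2}$. Likewise, $\mathbb P(\xi\ne\xi^{s'}\mid\mathbf Y)\le Ce^{-\theta(T-s')/2}$.*

*Proof.* We may assume $s'<T$. For $t\ge s'$, let $y$ be the total mass of the dishes that retired in $(s,s']$, and put $\chi=y/(x_r+y)$. The kernels at later observation times neither change nor use $x_r$ and $y$ separately. So the remaining total mass $h_t$ is a polynomial that depends on these two coordinates only through their sum. Between observations it satisfies $\partial_th+Lh=0$.

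Let $U(\tau,\chi)=\sum_nd_n(\tau)\{1-(1-\chi)^n\}$, with $d_n$ computed for total mass $\alpha_r$. This is the probability that a Wright–Fisher diffusion with parameters $(0,\alpha_r)$, started at $\chi$, is positive at time $\tau$. Hence

$$\partial_\tau U=\tfrac12\chi(1-\chi)\partial_\chi^2U-\tfrac12\alpha_r\chi\,\partial_\chi U\le0 .$$

Because $\chi$ is homogeneous of degree zero, on $\{y>0\}$ we have

$$(\partial_t+L)\{U(T-t,\chi)h_t\}=h_t\Big(\frac1{x_r+y}-1\Big)\partial_\tau U\le0 .$$

Set $U=0$ once $y$ is absorbed at zero. By Itô's formula and Fatou's lemma, $U(T-t,\chi_t)$ is a supermartingale under the normalised kernels. It tends to $1$ on $\{y_T>0\}$. By (2.1), this event has probability at most

$$1-d_0(T-s')\le(1+\theta)e^{-(\theta-\eta)(T-s')/2},$$

and $\eta T\le1$. For the last claim, run the refined construction with $J=\emptyset$ from a time before the first observation. $\square$

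### Proof of Propositions

#### Proof of Proposition 1

We may assume $T>1$. Under either data set, $X_T=\sum_y\xi_y\delta_y+(1-|\xi|)X^*$, where $X^*\sim\Pi_{\theta P_0}$ is independent of $\xi$. It therefore suffices to compare the two laws of $\xi$.

Let $\Delta_s=\mathcal L(\xi^s\mid\mathbf Y)-\mathcal L(\xi^s\mid\mathbf Y')$, which vanishes for $s\ge T$. By Lemma 7, the required distance is at most $\|\Delta_1\|_{\rm TV}+Ce^{-\theta T/2}$. For an integer $1\le s<T$, the refined kernel gives

$$\Delta_s-\Delta_{s+1}=\int(\nu_s-\nu_s')(dx)\,\big\{\mathcal L(\xi^s\mid x)-\mathcal L(\xi^{s+1}\mid x)\big\}.$$

By Lemmas 6 and 7, its norm is at most $Ce^{-\kappa_\theta s}e^{-\theta(T-s)/2}$. Since $\kappa_\theta\le\theta/2$, summing over $s$ completes the proof. $\square$

#### Proof of Proposition 2

Compare the empty data set with one observation $y$ at time $0$. The second law (2.2) puts weight $e^{-\theta T/2}$ on $\Pi_{\theta P_0+\delta_y}$, which is singular with respect to $\Pi_{\theta P_0}$. This proves the first claim.

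*Step 1: periodic data.* Observe a single dish $k+1$ times at time $0$, and $n$ times at each of $h,2h,\dots,Nh=T$. All choices of $k\ge0$ are compatible. Let $S_t$ be the Wright–Fisher semigroup with parameters $(2,\theta)$ on $L^2(\mathrm{Beta}(2,\theta))$, and put

$$\mathcal K=S_{h/2}\,x^nS_{h/2},\qquad\varphi_k=S_{h/2}x^k,\qquad a(k,l)=(\varphi_k,\mathcal K^{N-1}\varphi_l).$$

By rules (a)–(d), the final mass $\xi$ of the dish satisfies $\mathbb E\,\xi^{l-n+1}=a(k,l)/a(k,n-1)$ for $l\ge n$.

The operator $\mathcal K$ is compact and positive definite. Let $\gamma_1\ge\gamma_2>0$ be its two largest eigenvalues. Its top eigenfunction can be taken nonnegative, so it is not orthogonal to $\varphi_{n-1}$. The functions $\varphi_l$, $l\ge n-1$, have dense span. Hence, for some $l\ge n$, the projections of $\varphi_{n-1}$ and $\varphi_l$ onto the top two eigenfunctions are linearly independent.

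Comparing $k=l$ with $k=n-1$, and using the Cauchy–Binet formula, we get

$$\mathcal E_\theta(Nh)\ge\frac{a(l,l)\,a(n-1,n-1)-a(l,n-1)^2}{a(l,n-1)\,a(n-1,n-1)}\ge c\,(\gamma_2/\gamma_1)^{N},\tag{A.9}$$

with $c>0$ independent of $N$.

*Step 2: $\theta\to\infty$.* Take $h=2\tau/\theta$. In the orthonormal Jacobi basis, $S_{h/2}$ is diagonal. Its $j$th entry is $\exp\{-j(j+\theta+1)\tau/(2\theta)\}$, which increases to $e^{-j\tau/2}$. Multiplication by $\theta x$ is tridiagonal. By the classical recurrence, its entries in row $j$ are $O(j+1)$ uniformly in $\theta\ge1$, and they converge to those of the Laguerre basis for $xe^{-x}dx$.

By dominated convergence, the matrix of $\theta^n\mathcal K$ converges in Hilbert–Schmidt norm. The limit has the same nonzero spectrum as $x^{n/2}\widetilde S_\tau x^{n/2}$, where $\widetilde S_\tau$ multiplies the $j$th Laguerre polynomial by $e^{-j\tau}$. By the Hille–Hardy formula, with $x$ proportional to $u^2$, this operator is unitarily equivalent to a multiple of the kernel

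$$(uv)^n\sqrt{uv}\;I_1(buv)\,e^{-(u^2+v^2)/2},\qquad b=1/\cosh(\tau/2),$$

on $L^2(\mathbb R_+)$. Here $I_1$ is the modified Bessel function.

*Step 3: $n\to\infty$.* The function $\sqrt z\,e^{-z}I_1(z)$ is bounded and has a positive limit at infinity. The remaining exponent, $n\log(uv)+buv-(u^2+v^2)/2$, is concave with Hessian at most $-(1-b)$ times the identity. It is maximal at $u=v=\sqrt{n/(1-b)}$. After translating to this point and normalising, the kernel converges in $L^2(\mathbb R^2)$ to

$$\exp\{-(2-b)(u^2+v^2)/2+buv\}.$$

By Mehler's formula, the eigenvalues of this kernel are proportional to $\varrho^j$, where $\varrho\in(0,1)$ solves $2\varrho/(1+\varrho^2)=b/(2-b)$. Thus $\varrho\ge b/4>e^{-\tau/2}/4$.

Choose $\tau=\varepsilon^{-1}\log2$, then $n$ large, and then $\theta$ large. We obtain

$$\gamma_2/\gamma_1\ge e^{-\tau/2}/4=e^{-(1/4+\varepsilon)\theta h}.$$

The claim follows from (A.9) and the monotonicity of $\mathcal E_\theta$. $\square$
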